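# SOLVABILITY OF A LINEAR COMPLEMENTARITY PROBLEM FOR ALL NONDECREASING SUPPORT FUNCTIONS

Claude

*Autonomous unpublished manuscript*

For a given matrix, we study the cone of vectors for which the linear complementarity problem with a subgradient is solvable for every nondecreasing support function. This cone is polyhedral if the matrix is positive semidefinite. In contrast, for each $d$ there is one integer $R_0$-matrix whose cone cuts every closed subset of $[0,1]^d$ out of a suitable affine copy of that cube. As an application, for one fixed matrix, membership in the cone is not characterised by any semialgebraic condition or decided by any algorithm.

## 1. Introduction

Let $M\in\mathbb R^{n\times n}$ and $r\in\mathbb R^n$. The linear complementarity problem asks for an $x$ with

$$x\ge0,\qquad Mx+r\ge0,\qquad \langle x,Mx+r\rangle=0. \tag{1.1}$$

The vectors $r$ for which it is solvable form a finite union of polyhedral cones [1].

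Parida, Sen and Kumar [7] added a nonsmooth term. Let $h(x)=\max_{y\in C}\langle y,x\rangle$ be the support function of a nonempty compact convex set $C$, so that $\partial h(x)$ is the set of maximisers. Their problem asks for $x$ and $y\in\partial h(x)$ with

$$x\ge0,\qquad Mx+y+r\ge0,\qquad \langle x,Mx+y+r\rangle=0. \tag{1.2}$$

By the optimality condition for a convex function on the orthant, $x\ge0$ solves (1.2) for some $y$ exactly when

$$\langle Mx+r,x'\rangle+h(x')\ge0\ \text{ for all }x'\ge0,\ \text{ with equality at }x'=x. \tag{1.3}$$

Call $h$ *nondecreasing* if $0\le x\le x'$ implies $h(x)\le h(x')$. This holds for $\|Ex\|_q$ when $E\ge0$ entrywise, and in all four numerical examples of [7]. Any instance of (1.2) can be brought to this form by moving a linear term between $h$ and $r$. Since (1.3) is unchanged when $h(x)$ is replaced by $h(x^+)$, we may assume that a nondecreasing $h$ has $C\subseteq\mathbb R^n_+$. Define

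$$U(M)=\{r:\ (1.2)\text{ is solvable for every nondecreasing }h\}.$$

Rescaling $x$ and $h$ shows that $U(M)$ is a cone and that $U(\lambda M)=U(M)$ for $\lambda>0$.

The results of [7] supply points of $U(M)$. Theorem 1 there gives $U(M)=\mathbb R^n$ for regular matrices. Theorem 2 gives $r\in U(M)$ if $\langle x,Mx+r\rangle\ge0$ on a simplex cutting across the orthant. Corollary 2 gives $r\in U(M)$ if $M$ is positive semidefinite and (1.1) is strictly feasible. Sufficient conditions for much wider classes of multivalued problems were later found by Gowda and Pang [4] and by Flores-Bazán and López [3].

The three conditions just quoted are semialgebraic in $(M,r)$. One might hope to sharpen them into an exact criterion of the same kind, at least for a fixed matrix. We do this for positive semidefinite matrices in Theorem 1, and then show that it is impossible in general.

Recall that $M$ is an $R_0$-*matrix* if (1.1) with $r=0$ has only the zero solution. For such a matrix $U(M)$ is closed. Our main result, Theorem 3, shows that there is no other restriction on its bounded affine sections: for each $d$, a single integer $R_0$-matrix produces all closed subsets of $[0,1]^d$. The theorem also identifies exactly which of these sets arise from rational data.

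We know of no published result showing that $U(M)$ can fail to be semialgebraic. The nearest analogue is Kozyakin's theorem [6] that stability of switched linear systems is not a semialgebraic property. Lemma 3 uses the piecewise linear simulation of machines due to Siegelmann and Sontag [8, 9] and Koiran, Cosnard and Garzon [5], including the storage of an infinite word in one real number. The new steps are Lemma 2 and Theorem 2, which make a fixed finite system (1.2) follow an unbounded computation. Our matrix is large and not symmetric, and we do not classify the matrices with $U(M)=\mathbb R^n$.

## 2. The main results

We write $e$ for a vector of ones and $x^+$ for the componentwise positive part of $x$. A subset of Euclidean space is *effectively closed* if its complement is the union of a list of open rational boxes produced by an algorithm.

**Lemma 1.** *Let $M$ be an $R_0$-matrix. Then $U(M)$ is closed, and it is effectively closed if $M$ is rational. If $r\notin U(M)$, there is a rational matrix $E\ge0$ such that (1.2) is unsolvable for $h(x)=\|Ex\|_q$, for all sufficiently large $q\le\infty$.*

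**Proof:** Suppose that $r^k\to r$, that $h_k\to h$ uniformly on the unit simplex, and that $x^k$ satisfies (1.3) for $(r^k,h_k)$. If the $x^k$ were unbounded, a limit point of $x^k/\|x^k\|$ would be a nonzero solution of (1.1) with $r=0$. So they are bounded, and any limit point satisfies (1.3) for $(r,h)$. Thus unsolvability is an open condition on $(r,h)$, and $U(M)$ is closed.

To obtain $E$, approximate $C$ by finitely many nonnegative rational vectors and take them as rows.

Finally, let $M$ be rational. For a rational $E\ge0$ and an open rational box, Tarski's theorem [10] decides whether (1.3) with $h=\|E\cdot\|_\infty$ is unsolvable for all $r$ in the box. The boxes for which this holds with some $E$ can therefore be listed, and their union is the complement of $U(M)$. ∎

For nondecreasing $h$, the strict inequality in Corollary 2 of [7] can be replaced by feasibility of (1.1).

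**Theorem 1.** *If $M$ is positive semidefinite, then $U(M)=\{r: Mu+r\ge0\text{ for some }u\ge0\}$.*

**Proof:** Taking $h=0$ gives one inclusion. Conversely, let $u\ge0$, $Mu+r\ge0$ and $C\subseteq\mathbb R^n_+$. By Corollary 1 of [7], problem (1.2) is solvable for every positive definite matrix. For $0<\varepsilon\le1$, let $(x^\varepsilon,y^\varepsilon)$ solve it for $M+\varepsilon I$. Then

$$\begin{aligned}0&\ge\langle x^\varepsilon-u,\ Mx^\varepsilon+\varepsilon x^\varepsilon+y^\varepsilon+r\rangle\\ &\ge-\langle u,Mu+r\rangle+\tfrac\varepsilon2\big(\|x^\varepsilon\|^2-\|u\|^2\big)+h(x^\varepsilon)-h(u).\end{aligned}$$

Hence $h(x^\varepsilon)$ is bounded and $\varepsilon x^\varepsilon\to0$ as $\varepsilon\to0$.

Let $K$ be the set of coordinates that do not vanish identically on $C$. Then $h(x)$ depends only on $x_K$, and $x^\varepsilon_K$ is bounded. Pass to a sequence along which $x^\varepsilon_K$ converges and $y^\varepsilon\to y\in C$. The set

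$$\{(x_K,r'):\ x\text{ solves (1.1) with the vector }r'\}$$

is a finite union of polyhedra, so it is closed. It contains $(x^\varepsilon_K,\ r+y^\varepsilon+\varepsilon x^\varepsilon)$. Therefore some $x$ with $x_K=\lim x_K^\varepsilon$ solves (1.1) with the vector $r+y$. Since $\langle y,x\rangle=\lim h(x^\varepsilon)=h(x)$, we have $y\in\partial h(x)$. ∎

For general matrices we use unsolvability of (1.2) to impose conditions on $h$. A *test* in $\mathbb R^D$ consists of a segment $S=\{a+tb:0\le t\le1\}$, with $a,b\ge0$ rational, and a nonempty finite family of pairs $(V_\nu,c_\nu)\in\mathbb Q^D\times\mathbb R$. We allow $b=0$. Let $f$ be a support function on $\mathbb R^D$.

- It *passes* the test if, for every $u\in S$ and $y\in\partial f(u)$, some $\nu$ satisfies $\langle y,V_\nu\rangle>c_\nu$.
- It *passes weakly* if, for every $u\in S$, some $\nu$ satisfies

$$f(u+\lambda V_\nu)>f(u)+\lambda c_\nu\quad\text{for all }\lambda\ge1. \tag{2.1}$$

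**Lemma 2.** *Fix the segments and the vectors $V_\nu$ of finitely many tests, and an integer $L\ge\max_\nu\|V_\nu\|_\infty$. There are a rational $R_0$-matrix $M$ and an injective rational affine map $c\mapsto r(c)$ such that the following hold whenever $\|c\|_\infty\le L$.*

*(a) If $r(c)\notin U(M)$, then some support function passes all the tests weakly.*

*(b) If the support function of a compact convex subset of $\mathbb R^D_+$ passes all the tests, then $r(c)\notin U(M)$.*

**Proof:** Let test $i$ have the segment $S_i=\{a_i+tb_i\}$ and pairs indexed by $N_i$, the sets $N_i$ being disjoint. The unknown is $x=(z,\mu,s,\tau,\kappa)$. Here $z,\mu\in\mathbb R^D$, there is one $s_i$ for each test, and there is one $\tau_\nu$ for each pair. Put

$$\bar s_i=\sum_{l\ne i}s_l,\qquad \bar\tau_i=\sum_{\nu\in N_i}\tau_\nu,\qquad \hat z=\sum_i(s_ia_i+\bar\tau_ib_i),$$

$$\Delta=2e^T(z-\hat z)+e^Ts-e^T\mu .$$

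Define $M$ and $r(c)$ by listing the rows of $Mx+r(c)$ beside their complementary variables:

$$\begin{array}{ll}
z:& e-\mu,\\
\mu:& \hat z-z,\\
s_i:& e^T\mu-s_i+2\bar s_i,\\
\tau_\nu\ (\nu\in N_i):& c_\nu-\langle V_\nu,\mu-e\rangle+\Delta+L\bar s_i,\\
\kappa:& \big(\mu-e,\ \ e^Ts-1,\ \ (s_i-\bar\tau_i)_i\big)-\kappa .
\end{array}$$

For $x\ge0$ and $i\ne l$, the rows of $s_i$ and $s_l$ have sum at least $s_i+s_l$. So at most one $s_i$ is positive in any solution with $y\ge0$, and the same is true when $r$ is replaced by $0$.

In (1.1) with $r=0$, the rows of $z$ give $\mu=0$, and those of $s$ then give $s=0$. The rows of $\kappa$ give $\tau=0$ and $\kappa=0$, and those of $\mu$ give $z=0$. Thus $M$ is an $R_0$-matrix.

(a) Let (1.2) be unsolvable for $h$, with $C\subseteq\mathbb R^n_+$, and put $f(z)=h(z,0,0,0,0)$. Fix a test $i$ and a point $u=a_i+tb_i$ of $S_i$. Let

$$\Theta=\{\theta\in\mathbb R^{N_i}_+:\ e^T\theta\le t\}.$$

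For $(y,\theta)\in C\times\Theta$ define $x(y,\theta)\ge0$ by

$$\mu=e+y_z,\qquad s_i=e^T\mu+y_{s_i},\qquad \tau_\nu=s_i\theta_\nu\quad(\nu\in N_i),$$

$$z=s_i\big(a_i+(e^T\theta)b_i\big)+y_\mu,$$

with all other variables zero. Then $s_i\ge1+e^Ty_z$ and $\Delta=2e^Ty_\mu+y_{s_i}\ge0$.

In $Mx+y+r(c)$, the rows of $z$, $\mu$ and $s_i$ vanish. The rows of $\kappa$ and of $s_l$, $l\neq i$, are nonnegative. So are those of $\tau_\nu$ for $\nu\notin N_i$, by the choice of $L$. The remaining rows are

$$w_\nu(y)=c_\nu-\langle V_\nu,y_z\rangle+\Delta+y_{\tau_\nu}\qquad(\nu\in N_i).$$

By Kakutani's fixed point theorem there is a pair $(y,\theta)$ such that $y\in\partial h(x(y,\theta))$ and $\theta$ minimises $\langle w(y),\cdot\rangle$ on $\Theta$.

If $w(y)\ge0$, then $\langle w(y),\theta\rangle=0$, and we have solved (1.2). So some $w_\nu(y)$ is negative. It follows that $e^T\theta=t$ and that $\theta$ is supported on the indices with $w_\nu(y)<0$. Among these indices choose $\nu$ with $y_{\tau_\nu}$ largest.

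Now $x\ge(s_iu,0,0,0,0)$ and $y_z+\mu\le2s_ie$. Therefore

$$\begin{aligned}s_if(u)\le h(x)=\langle y,x\rangle
&\le s_i\langle y_z,u\rangle+\langle y_z+\mu,y_\mu\rangle+s_iy_{s_i}+s_iy_{\tau_\nu}\\
&\le s_i\big(\langle y_z,u\rangle+\Delta+y_{\tau_\nu}\big).\end{aligned}$$

Also $\langle V_\nu,y_z\rangle-c_\nu>\Delta+y_{\tau_\nu}\ge0$. For $\lambda\ge1$ we conclude that

$$f(u+\lambda V_\nu)\ge\langle y_z,u+\lambda V_\nu\rangle>\langle y_z,u\rangle+\Delta+y_{\tau_\nu}+\lambda c_\nu\ge f(u)+\lambda c_\nu .$$

(b) Let $f$ be the given function, and put $h(x)=f(z)+\eta e^T\mu$ with $\eta>0$. Suppose that (1.2) has a solution.

The rows of $\kappa$ give $\mu\ge e$, $e^Ts\ge1$ and $\bar\tau_l\le s_l$ for all $l$. Hence exactly one $s_i$ is positive, $s_i\ge1$, and $\hat z=s_iu$ with $u\in S_i$. Complementarity gives, in turn,

$$z=\hat z+\eta e>0,\qquad \mu=e+y_z,\qquad s_i=e^T\mu .$$

Thus $\Delta=2D\eta$ and $y_z\in\partial f(u+\eta e/s_i)$. The rows of $\tau$ give

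$$\langle y_z,V_\nu\rangle\le c_\nu+2D\eta\qquad\text{for all }\nu\in N_i.$$

If this happened for arbitrarily small $\eta$, compactness and the closed graph of $\partial f$ would show that $f$ fails a test. So (1.2) is unsolvable for small $\eta$. ∎

We next use finitely many tests to follow an infinite orbit. Its $k$th point will be recorded in the values of $f$ at the parameter $1+2^{-k}$ along certain segments.

**Theorem 2.** *Let $A\in\mathbb Q^{m\times m}$ and $T(v)=(Av)^+$. There are an integer $R_0$-matrix $M$ and an injective affine map $v\mapsto r(v)$ with integer coefficients such that, for $v\in[0,1]^m$,*

$$r(v)\in U(M)\iff (T^kv)_1=0\ \text{ for all }k\ge1 .$$

**Proof:** It suffices to find rational data and clear denominators. After multiplying $A$ by a positive rational, we may assume that its absolute row sums are at most $1$.

*Step 1. A monotone recursion.* As in the usual construction of monotone circuits, we carry each coordinate together with its negative. Let $J=\{-m,\dots,m\}$ and let $*$ be one more index. For $k\ge0$ and $1\le j\le m$ put

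$$\zeta_{k,\pm j}=\pm\tfrac15(T^kv)_j,\qquad \zeta_{k,0}=0,\qquad \zeta_{k,*}=7\sum_{l\ge1}8^{-l}\zeta_{k+l,1}.$$

All these numbers lie in $[-\frac15,\frac15]$. We must arrange that $r(v)\notin U(M)$ exactly when $\zeta_{0,*}>0$.

Define probability vectors on $J\cup\{*\}$ as follows. For $1\le j\le m$, the vector $\pi^{\pm j}$ puts mass $|A_{jl}|$ at $\pm\operatorname{sign}(A_{jl})\,l$ for each $l$, and the remaining mass at $0$. The vector $\pi^0$ is the unit mass at $0$. The vector $\pi^*$ has mass $\frac78$ at $1$ and $\frac18$ at $*$.

A *rule* is one of the pairs

$$(j,\{\pi^j,\pi^0\}),\quad(-j,\{\pi^{-j}\}),\quad(-j,\{\pi^0\})\qquad(1\le j\le m),$$

or one of $(0,\{\pi^0\})$ and $(*,\{\pi^*\})$.

For an index $j\in J$ put $\alpha_j=\frac12$, $k_j=1$ and $k'=k-1$. For $j=*$ put $\alpha_j=2$, $k_j=0$ and $k'=k+1$. In both cases $2^{k'}=\alpha_j2^k$, and

$$\zeta_{kj}=\min_{\text{rules }(j,\Pi)}\ \max_{\pi\in\Pi}\ \sum_l\pi_l\,\zeta_{k'l}\qquad(k\ge k_j). \tag{2.2}$$

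*Step 2. The tests.* Label the standard basis of $\mathbb R^D$, $D=4m+6$, by $g^\sigma$ and $e_j^\sigma$, where $j\in J\cup\{*\}$ and $\sigma$ is an integer modulo $2$. Put

$$t_k=1+2^{-k},\qquad X_j^\sigma(t)=e_j^\sigma+tg^\sigma,\qquad Y_j^\sigma(t)=e_j^\sigma+\alpha_jtg^{\sigma+1}.$$

We use four kinds of test.

(T1) For each $j$ and $\sigma$: the segment $X_j^\sigma([1,2])$ with the pair $(\alpha_jg^{\sigma+1}-g^\sigma,\,0)$.

(T2) For each rule $(j,\Pi)$ and each $\sigma$: the segment $Y_j^\sigma([1,t_{k_j}])$ with the pairs $(V_\pi,\,30(\alpha_j^2-1))$, $\pi\in\Pi$, where

$$V_\pi=\alpha_j^2\sum_l\pi_le_l^{\sigma+1}+(\alpha_j^2-\alpha_j)g^{\sigma+1}-e_j^\sigma .$$

(T3) For each $j\in J$: the point $X_j^0(2)$ with the pair $(-X_j^0(2),\,-31-\zeta_{0j})$.

(T4) The point $X_*^0(2)$ with the pair $(X_*^0(2),\,31)$.

Only the constants in (T3) depend on $v$, and they do so affinely and injectively. Lemma 2 with $L=90$ therefore supplies $M$ and $r(v)$.

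*Step 3. If $r(v)\notin U(M)$, then $\zeta_{0,*}>0$.* Let $f$ pass the tests weakly, and put

$$u_{kj}=4^k\big(f(X_j^k(t_k))-30\big)-1 .$$

By (2.1) with $\lambda=1$, tests (T3) and (T4) give $u_{0j}<\zeta_{0j}$ for $j\in J$, and $u_{0,*}>0$.

Fix a rule $(j,\Pi)$ and $k\ge k_j$. Test (T1) with $\lambda=t_k$ gives $f(X_j^k(t_k))<f(Y_j^k(t_k))$. Moreover,

$$Y_j^k(t_k)+V_\pi=\alpha_j^2\sum_l\pi_lX_l^{k'}(t_{k'}).$$

So (T2) with $\lambda=1$ and the sublinearity of $f$ give, for some $\pi\in\Pi$,

$$f(X_j^k(t_k))-30<\alpha_j^2\sum_l\pi_l\big(f(X_l^{k'}(t_{k'}))-30\big).$$

Equivalently, $u_{kj}<\sum_l\pi_lu_{k'l}$.

By (2.2) and induction on $k$, we have $u_{kj}\le\zeta_{kj}$ for all $j\in J$. Applying the rule for $*$ repeatedly now gives

$$0<u_{0,*}\le7\sum_{l=1}^k8^{-l}\zeta_{l,1}+8^{-k}u_{k,*}.$$

Since $u_{k,*}=O(4^k)$, letting $k\to\infty$ shows that $\zeta_{0,*}\ge u_{0,*}>0$.

*Step 4. If $\zeta_{0,*}>0$, then $r(v)\notin U(M)$.* We construct a function that passes the tests. Choose $\delta$ with $0<8\delta<\zeta_{0,*}$. Put $\delta_*=8\delta$, $\delta_j=\delta$ for $j\in J$, and $\varepsilon=\delta/60$.

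We now allow $k=\infty$, with $\infty'=\infty$ and $2^{-\infty}=0$. Let $\zeta^\sigma_{kj}=\zeta_{kj}$ if $k$ is finite and $k\equiv\sigma\pmod 2$, and let $\zeta^\sigma_{kj}=0$ otherwise. Consider the affine functions

$$\ell^\sigma_{kj}(t)=30+2^{1-k}(t-1)-4^{-k}(1-\zeta^\sigma_{kj})-\delta_j .$$

They are nondecreasing, and $26\le\ell^\sigma_{kj}(0)\le30$.

For fixed $j$ and $\sigma$, call $k$ *active at* $t$ if it maximises $\ell^\sigma_{kj}(t)$. The functions with indices $k$ and $k+1$ cross at

$$t=1+2^{-k}\big(\tfrac34-\zeta^\sigma_{kj}+\tfrac14\zeta^\sigma_{k+1,j}\big).$$

This point lies in $(t_{k+1},t_k)$, because one of the two $\zeta$'s is zero. Hence at each $t\in(1,2]$ either one finite index or two consecutive finite indices are active. At $t=1$ only $\infty$ is active, and at $t=2$ only $0$. For $1\le t\le t_{k_j}$, every active index is at least $k_j$.

Define vectors in $\mathbb R^D_+$ by

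$$\phi^\sigma_{kj}=\ell^\sigma_{kj}(0)\,e_j^\sigma+2^{1-k}g^\sigma+(2^{1-k'}+\varepsilon)\,g^{\sigma+1}\qquad(0\le k\le\infty),$$

$$\psi^\sigma_{kj}=(\ell^\sigma_{kj}(0)-\varepsilon)\,e_j^\sigma+(2^{1-k'}+4\varepsilon)\,g^{\sigma+1}+\sum_l(\ell^{\sigma+1}_{k'l}(0)-9\varepsilon)\,e_l^{\sigma+1}\qquad(k_j\le k\le\infty).$$

They form a compact set. Let $f$ be the support function of its convex hull. Then $\partial f(u)$ is the convex hull of those listed vectors whose inner product with $u$ is largest.

Fix $j$, $\sigma$ and $t\in[1,2]$. Every $g$-coordinate of a listed vector is at most $5$. So a listed vector whose $e_j^\sigma$-coordinate is zero has inner product at most $20$ with both $X_j^\sigma(t)$ and $Y_j^\sigma(t)$. The other inner products are as follows, where in the last row $k'$ is formed using the index $l$:

$$\begin{array}{c|c|c}
 & X_j^\sigma(t) & Y_j^\sigma(t)\\ \hline
\phi^\sigma_{kj} & \ell^\sigma_{kj}(t) & \ell^\sigma_{kj}(t)+\alpha_jt\varepsilon\\
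\psi^\sigma_{kj} & \ell^\sigma_{kj}(0)-\varepsilon & \ell^\sigma_{kj}(t)+(4\alpha_jt-1)\varepsilon\\
\psi^{\sigma+1}_{kl} & \ell^\sigma_{k'j}(t)+(4t-9)\varepsilon & \ell^\sigma_{k'j}(0)-9\varepsilon
\end{array}$$

Since $4t<9$ and $4\alpha_jt-1>\alpha_jt$, we obtain

$$\partial f(X_j^\sigma(t))=\operatorname{conv}\{\phi^\sigma_{kj}:k\text{ active at }t\}\qquad(1\le t\le2),$$

$$\partial f(Y_j^\sigma(t))=\operatorname{conv}\{\psi^\sigma_{kj}:k\text{ active at }t\}\qquad(1\le t\le t_{k_j}).$$

Test (T1) is passed because $\langle\phi^\sigma_{kj},\alpha_jg^{\sigma+1}-g^\sigma\rangle=\alpha_j\varepsilon>0$. Tests (T3) and (T4) are passed because $f(X_j^0(2))=31+\zeta_{0j}-\delta_j$.

For (T2), direct substitution gives

$$\begin{aligned}\langle\psi^\sigma_{kj},V_\pi\rangle-30(\alpha_j^2-1)
={}&4^{-k}\Big[\sum_l\pi_l\zeta^{\sigma+1}_{k'l}-\zeta^\sigma_{kj}\Big]\\
&+\Big(\delta_j-\alpha_j^2\sum_l\pi_l\delta_l\Big)+(1-4\alpha_j-5\alpha_j^2)\varepsilon .\end{aligned}$$

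The second line is at least $\delta/2-27\varepsilon>0$. The square bracket vanishes for every $\pi$ unless $k$ is finite and $k\equiv\sigma$. In that case, (2.2) makes it nonnegative for some $\pi\in\Pi$.

At most one active index is of the latter kind. So a single $\pi$ serves all active indices, and hence all subgradients. Thus (T2) is passed, and Lemma 2(b) applies. ∎

It remains to choose $A$. The next lemma adapts the constructions of [5, 8, 9].

**Lemma 3.** *For each $d\ge1$ there are a rational square matrix $A$ and an injective rational affine map $v:[0,1]\times[0,1]^d\to[0,1]^m$ with the following property, where $T(v)=(Av)^+$. Every closed $F\subseteq[0,1]^d$ equals*

$$\{p\in[0,1]^d:\ (T^kv(a,p))_1=0\text{ for all }k\ge1\}$$

*for some $a\in[0,1]$. If $F$ is effectively closed, $a$ can be chosen rational.*

**Proof:** Consider registers $o,\rho\in[0,1]$ and $c,p\in[0,1]^d$, with initial values $o=0$, $\rho=1$ and $c=e/2$. They are changed by two kinds of instruction.

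- For $\beta\in\{0,1\}^d$, a *halving* replaces $(c,\rho)$ by $((c+\beta)/2,\ \rho/2)$.
- A *check* sets $o=(\rho-\|p-c\|_\infty)^+$ and resets $(c,\rho)$ to $(e/2,1)$.

After $k$ halvings, $\rho=2^{-k}$ and $c$ can be the centre of any dyadic cube of side $2^{-k}$. The resulting sets $\{p:\|p-c\|_\infty<\rho\}$ form a countable base for the topology of $[0,1]^d$.

For a closed set $F$, there is therefore a finite or infinite list of instructions under which $o$ stays zero exactly when $p\in F$. If $F$ is effectively closed, an algorithm produces such a list: it checks each basic set contained in one of the boxes listed for the complement.

Fix a universal machine which, on the infinite binary input $1^i0\omega$, runs the $i$th Turing machine on $\omega$. Its output symbols are the instructions. Any list is produced by some input, using a program that decodes the list from $\omega$. An algorithmic list is produced by an input that ends in zeros.

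Implement this machine by a finite control with finitely many infinite binary stacks. Initially the first stack holds the input and the others hold zeros. At each step, the state and the top symbols determine a new state, at most one push or pop on each stack, and at most one instruction. A halted machine idles.

Encode the states by distinct rationals in $[0,1]$. Encode a stack $\omega_1\omega_2\cdots$ by $\sum_k2\omega_k3^{-k}$. Its top symbol is then determined by membership in $[0,\frac13]$ or $[\frac23,1]$, and pushing or popping a given symbol is a rational affine map. Let $a$ encode the input. It is rational if the input ends in zeros.

Collect the registers, the state, the stacks and a coordinate equal to $1$ into a vector $w\in[0,1]^N$, with $o$ first. The choices of state and top symbols define finitely many disjoint closed rational boxes $B_i$. On $B_i$, one step is given by a map $\Phi_i$ with $\Phi_i(B_i)\subseteq[0,1]^N$, built from rational affine maps and positive parts. For a large integer $\Lambda$, the map

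$$\Phi(w)=\sum_i\big(\min(\Phi_i(w),e)-\Lambda\operatorname{dist}_\infty(w,B_i)\,e\big)^+$$

agrees with $\Phi_i$ on each $B_i$.

Maxima, minima and distances to boxes can be written with positive parts. Constants can be supplied by the coordinate equal to $1$. The identity $\xi=\xi^+-(-\xi)^+$ carries intermediate values from one stage to the next, and $\Phi\ge0$. Consequently, on configurations of the machine,

$$\Phi=T_q\circ\cdots\circ T_1,\qquad T_l(w)=(A_lw)^+,$$

for some rational matrices $A_l$.

Let $A$ be the block cyclic matrix that maps block $l$ to block $l+1$, modulo $q$, by $A_l$. Let $v(a,p)$ contain the initial $w$ in its first block and zeros elsewhere. The first block of $T^kv(a,p)$ is $\Phi^{k/q}(w)$ if $q$ divides $k$, and is zero otherwise. This proves the lemma. ∎

**Theorem 3.** *For each $d\ge1$ there are an integer $n$, an $R_0$-matrix $M\in\mathbb Z^{n\times n}$ and an injective affine map $r:\mathbb R\times\mathbb R^d\to\mathbb R^n$ with integer coefficients such that the sets*

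$$F_a=\{p\in[0,1]^d:\ r(a,p)\in U(M)\},\qquad a\in[0,1],$$

*are exactly the closed subsets of $[0,1]^d$. The sets $F_a$ with $a$ rational are exactly the effectively closed subsets of $[0,1]^d$.*

**Proof:** Apply Theorem 2 to the matrix of Lemma 3, and compose the two affine maps. This produces all the stated sets. No others occur, by Lemma 1, since closedness and effective closedness are preserved by rational affine preimages and by intersection with the cube. ∎

By Lemma 1, no other $R_0$-matrix gives a larger class of sections, and no other rational $R_0$-matrix gives a larger class of rational sections.

Monotonicity of $h$ can be exchanged for a bound on its size.

**Corollary 1.** *In Theorem 3 there is a constant $\gamma>0$ with the following property. For $a\in[0,1]$ and $p\in[0,1]^d$, we have $p\in F_a$ if and only if (1.2), with the vector $r(a,p)+\gamma e$, is solvable for every support function satisfying $h(x)\le\gamma\|x\|_1$ on $\mathbb R^n$.*

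**Proof:** Before denominators are cleared, the sets $C$ constructed in Step 4 and Lemma 2(b) lie in $[0,30]^n$. So for a fixed $\gamma$, membership of $r(a,p)$ in $U(M)$ is decided by the sets $C\subseteq[0,2\gamma]^n$. Translate these sets by $-\gamma e$. ∎

## 3. An application

We return to the question of an exact existence criterion. In this section $M$ is the one matrix given by Theorem 3 for $d=1$.

Recall that an expansion of the ordered real field is *o-minimal* if every subset of the line definable in it is a finite union of points and intervals [2]. Examples are the real field itself and the real field with exponentiation.

**Theorem 4.** *For this fixed integer $R_0$-matrix, the following hold.*

*(a) The cone $U(M)$ is not semialgebraic, and is not definable in any o-minimal expansion of the real field.*

*(b) No algorithm decides whether a given integer vector belongs to $U(M)$.*

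*(c) For every computable function $\beta:\mathbb N\to\mathbb N$ there is an integer vector $r\notin U(M)$ for which (1.2) is nevertheless solvable in both of the following cases:*

- *$C$ is the convex hull of at most $\beta(\|r\|_1)$ points of $\mathbb R^n_+$;*
- *$h$ is nondecreasing and has the form $(x^TBx)^{1/2}$, with $B$ symmetric positive semidefinite.*

**Proof:** (a) Apply Theorem 3 to $F=\{0\}\cup\{1/k:k\ge1\}$. This set would be definable if $U(M)$ were.

(b) Let $H$ be a recursively enumerable, undecidable set of positive integers. The set

$$F=[0,1]\setminus\bigcup_{k\in H}\big(\tfrac34\,2^{-k},\ \tfrac54\,2^{-k}\big)$$

is effectively closed, so $F=F_a$ for a rational $a$. Then $r(a,2^{-k})\in U(M)$ exactly when $k\notin H$. Since $U(M)$ is a cone, we may clear denominators.

(c) For a given integer $r$, solvability for all $h$ in the two listed families is a first-order sentence over the real field. This sentence can be computed from $r$, and it is decidable by [10]. If it always implied $r\in U(M)$, it would be equivalent to membership, contrary to (b). ∎

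The two families of support functions singled out in [7] thus behave differently when restricted to nondecreasing functions. Solvability for all $(x^TBx)^{1/2}$ is a semialgebraic condition on $r$. For our matrix, solvability for all $\|Ex\|_q$ with $E\ge0$ and $1<q<\infty$ is equivalent to $r\in U(M)$ by Lemma 1, and so is undecidable.

## 4. Examples

**Example 1.** Linear functions $h$ do not suffice to determine $U(M)$, even in order five. Let

$$M=\begin{bmatrix}-1&0&0&0&0\\1&-1&2&0&0\\0&2&-1&0&0\\1&0&1&-1&0\\-1&1&0&0&-1\end{bmatrix},\qquad r=\begin{bmatrix}1\\0\\1\\-2\\2\end{bmatrix}.$$

For $h(x)=\langle y,x\rangle$ with $y\ge0$, a solution is $(1+y_1,\,1+y_1+y_2,\,0,\,0,\,0)$ if $y_1\ge1$, and $(1+y_1,\,0,\,1+y_3,\,0,\,0)$ if $y_1\le1$.

Now let $h(x)=\max(2x_1,3x_2)$. Suppose that $(x,y)$ solves (1.2), and put $w=Mx+y+r$. Since $w_2+w_3>0$, we have $x_2x_3=0$.

If $x_2>0$, then $x_2\ge x_1$, so $y_1=0$. This gives $x_1\le1$ and $w_4<0$. If $x_2=0$, then $x_3\le1$, so $x_1\ge1$. This gives $y_1=2$, $x_1=3$ and $w_5<0$. Hence $r\notin U(M)$.

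**Example 2.** Theorem 1 fails if $h$ is only assumed nonnegative. Take $M=\operatorname{diag}(1,0)$, $r=(-1,0)$ and $h(x)=\|x\|_2-x_2$. The point $(1,0)$ is feasible for (1.1). In (1.2), the second row forces $y=0$, so $h(x)=0$ and $x_1=0$. The first row then equals $-1$.

**Example 3.** Let $M$ be the matrix of Section 3. The middle-thirds Cantor set is effectively closed. So there are integer vectors $r^0,r^1$ such that, for $0\le p\le1$, we have $r^0+pr^1\in U(M)$ exactly when $p$ has a ternary expansion without the digit $1$.

**Example 4.** With $M$ and $H$ as in Section 3, put $\omega=\sum_{k\in H}2^{-k}$. The interval $[\omega,1]$ is effectively closed, although $\omega$ is not computable. So there are integer vectors $r^0,r^1$ such that, for $0\le p\le1$, we have $r^0+pr^1\in U(M)$ exactly when $p\ge\omega$. Along this segment there is a single sharp threshold, and no algorithm approximates it to prescribed accuracy.
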